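# Finding the true optimum under uncertain inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

When query locations are displaced by noise and never observed exactly, Bayesian optimisation methods usually maximise a blurred version of the objective. Recovering the peak of the objective itself looks like deconvolution, for which Gaussian noise permits only logarithmic rates. We show that the peak can nevertheless be found at polynomial rates, and we determine the minimax simple regret. For a $\beta$-smooth objective on $\mathbb R^d$ with a unique non-degenerate peak, the regret after $n$ readings has order $n^{-2(\beta-1)/(2(\beta-1)+D)}$. Here $D=d$ for exact readings and $D=d+2$ for uniform output noise. For Gaussian output noise, $D=\max\{d,4\}$, up to logarithmic factors, if readings can be repeated at the same unknown location. Without repetition, the rate is $(\log n)^{-2(\beta-1)+o(1)}$. Given an unbiased location sensor, the polynomial rates require no knowledge of the input noise distributions. The lower bounds cover all adaptive algorithms, including those that know every distribution.

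## 1 Introduction

Bayesian optimisation (BO) searches for the maximum of an unknown function $f$ from a limited number of evaluations. On physical systems, the place of an evaluation is often uncertain. Oliveira, Ott and Ramos (2019) formalised this setting and gave regret bounds for it.

Their motivating example is a robot looking for the peak of an environmental field. Sent to $x$, it arrives at a random $\tilde x$, reads the field, and obtains only a noisy estimate of its position. Their guarantees concern the blurred objective $x\mapsto\mathbb E[f(\tilde x)\mid x]$. Its maximiser generally differs from that of $f$, and more data do not remove the difference. If the task is to report where a leak or a deposit lies, the question remains open: how accurately can a robot that never knows its position locate the true peak?

This paper answers that question. Write $\gamma=\beta-1$, with $\beta\ge2$. Under Gaussian execution and localisation noise of any fixed size, the minimax simple regret is as follows.

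| Output noise | Readings per location | Minimax regret | Tight up to |
|---|---|---|---|
| none | any | $n^{-2\gamma/(2\gamma+d)}$ | constants |
| uniform or truncated Gaussian | one | $n^{-2\gamma/(2\gamma+d+2)}$ | constants |
| Gaussian | any | $n^{-2\gamma/(2\gamma+\max\{d,4\})}$ | powers of $\log n$ |
| Gaussian | one | $(\log n)^{-2\gamma}$ | powers of $\log\log n$ |

The first three rates extend to all $\beta>0$ and are the same for Laplace input noise. So the smoothness of the input noise, which governs deconvolution, does not affect them.

We also prove that these rates cannot be explained by learning $f$ accurately or by modelling mean readings. Both of those routes face logarithmic lower bounds.

## 2 Related work

Most work on BO under input noise targets the expected objective (Nogueira et al., 2016; Oliveira et al., 2019; Fröhlich et al., 2020). Zhang et al. (2024) seek the maximiser of $f$ from noisy conditional expectations, a feedback model to which Proposition 7(b) applies. Ramdas et al. (2014) obtain minimax rates for actively locating a one-dimensional threshold under uniform input noise. They impose a symmetry that prevents blurring from moving the threshold, whereas we allow blurring to move the peak.

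In statistics, localisation noise and execution noise are known as classical and Berkson errors. With Gaussian errors, regression over classes of finite smoothness has logarithmic rates (Fan and Truong, 1993; Delaigle et al., 2006). With exact inputs and noisy outputs, sequential search for a strongly concave peak has rate $n^{-2\gamma/(2\gamma+2)}$ (Polyak and Tsybakov, 1990).

Our algorithm combines known ingredients. Gibbs-weighted averages go back to Pincus (1968). For exact inputs, Dragomir et al. (2026) analyse such averages, and Chen et al. (1996) and Meunier et al. (2021) analyse averages of the best samples. Carroll and Li (1992) use the fact that regressing inputs on outputs tolerates input errors. We add Richardson extrapolation (see Bach, 2021) and racing (Maron and Moore, 1993). To our knowledge, the rates under uncertain inputs and the matching lower bounds are new.

## 3 Problem formulation

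Let $B_r$ be the closed ball of radius $r$ about the origin of $\mathbb R^d$, and let the search space be $\mathcal S=B_2$. In each of $n$ rounds, the algorithm *moves* by choosing a target $x_t\in\mathcal S$. A true location $\tilde x_t$ and a localisation report $z_t$ are drawn from a distribution that depends only on $x_t$. The report may be a point, a belief distribution, or empty. The algorithm sees $z_t$ and the reading
$$y_t=f(\tilde x_t)+\zeta_t .$$
The $\zeta_t$ are i.i.d., centred, $s$-sub-Gaussian and independent of the input noise. This is the query protocol of Oliveira et al. (2019).

We also study the protocol *with holding*. There the algorithm may spend a round at $\tilde x_t=\tilde x_{t-1}$, receiving a new reading but no new report.

At the end, the algorithm outputs a point $\hat x$. Its regret is $\Delta(\hat x)$, where $\Delta(u):=\max f-f(u)$. This measures the reported coordinates: a robot later sent to $\hat x$ would still suffer execution noise.

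**Regularity assumptions:** Fix $\beta,L,\kappa>0$, and set
$$\alpha:=\min\{\beta,2\},\qquad\gamma:=\max\{\beta-1,1\}.$$
The Hölder norm $\|\cdot\|_{C^\beta}$ bounds the derivatives up to order $k=\lceil\beta\rceil-1$ and the $(\beta-k)$-Hölder constants of those of order $k$. The class $\mathcal F$ consists of all $f$ with $\|f\|_{C^\beta(\mathbb R^d)}\le L$ that have a maximiser $x^*\in B_{1/2}$ satisfying
$$\Delta(u)\ge\kappa\min\{|u-x^*|,1\}^\alpha\quad\text{for all }u. \tag{1}$$
For $\beta\ge2$, this says that the global peak is unique, separated and non-degenerate. Other local maxima are allowed. The minimax regret is
$$R_n:=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F}\mathbb E\,\Delta(\hat x).$$

**Distribution assumptions:** The upper bounds use Assumption A, and the lower bounds use Assumption B.

**A.** The algorithm has a distribution $\pi$ on $\mathcal S$ and a statistic $w=w(x,z)\in\mathbb R^d$ such that, for $x\sim\pi$:

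1. On $B_1$, the location $\tilde x$ has a positive density $q\in C^\gamma(B_1)$.
2. $\mathbb E|w|^2<\infty$, and $\mathbb E[|w|^2\mid\tilde x=u]$ is bounded on $B_1$.
3. On $B_1$, the map $m(u):=\mathbb E[w\mid\tilde x=u]$ is known, lies in $C^\gamma$, and satisfies $|m(u)-m(u')|\ge c|u-u'|$.

**B.** Given $(x,z)$, the location $\tilde x$ has a positive density $p$ on $B_1$ whose logarithm is $\ell(x,z)$-Lipschitz. For some $K$, we have $\mathbb E[e^{\ell^2/K}\mid x]\le2$ for all $x\in\mathcal S$.

The *Gaussian input model* is $\tilde x=x+\sigma\epsilon$ and $z=\tilde x+\tau\epsilon'$, with independent standard Gaussian $\epsilon,\epsilon'$. Here $\sigma>0$ and $0<\tau\le\infty$, where $\tau=\infty$ means that there is no report. This model satisfies both assumptions (Section 6).

The positive constants $c,C$ may depend on $d,\beta,L,\kappa$ and the noise distributions, but not on $n$ or $f$. All lower bounds assume $\kappa\le1/4$ and $L\ge L_0(\beta,d)$.

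## 4 The extrapolated Gibbs averaging algorithm

A reading close to $\max f$ shows that the robot was close to $x^*$, whatever its sensor reported. The statistics $w$ attached to such readings are noisy measurements of nearly the same point, so they can be averaged. This section makes that idea precise and then describes the algorithm.

### 4.1 Gibbs means with uncertain inputs

For $x\sim\pi$ and a temperature $T>0$, define
$$Z(T):=\mathbb E\,e^{-\Delta(\tilde x)/T},\qquad\mu(T):=\frac{\mathbb E[w\,e^{-\Delta(\tilde x)/T}]}{Z(T)}.$$
Let $V=f(\tilde x)+\xi$ be a score whose noise $\xi$ is independent of $(\tilde x,w)$. Then
$$\mu(T)=\frac{\mathbb E[w\,e^{V/T}]}{\mathbb E\,e^{V/T}},$$
since the factor $\mathbb E e^{\xi/T}$ cancels. Estimating $\mu(T)$ therefore involves no deconvolution.

**Lemma 1 (Gibbs mean).** *Assume A, and let $J:=\lceil\gamma/2\rceil$. There is $T_0>0$ such that, for all $f\in\mathcal F$ and $T\le T_0$,*
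$$Z(T)\ge cT^{d/\alpha},\qquad\mathbb E[(1+|w|^2)e^{-\Delta(\tilde x)/T}]\le CT^{d/\alpha}, \tag{2}$$
$$\Big|\sum_{i=1}^J(-1)^{i-1}\binom Ji\mu(iT)-m(x^*)\Big|\le CT^{\gamma/\alpha}. \tag{3}$$

*Proof sketch.* Laplace's method expands $\mu(T)$ in powers of $T$, and the binomial combination cancels the non-constant terms. ∎

### 4.2 Sampling and early stopping

Given scores $V_1,\dots,V_N$, set
$$\hat\mu(T):=\frac{\sum_jw_je^{V_j/T}}{\sum_je^{V_j/T}},\qquad\hat m:=\sum_{i=1}^J(-1)^{i-1}\binom Ji\hat\mu(iT).$$
With holding, a score is an average of $M$ readings. Poor locations are abandoned early using the radii $r_k:=s\sqrt{6\log n/k}$.

> **Algorithm 1: Extrapolated Gibbs averaging (EGA)**
>
> **Input:** $N$, $M$, $T$. Set $b=-\infty$.
>
> For $j=1,\dots,N$:
> 1. Move to a target drawn from $\pi$, and record $w_j$.
> 2. Take up to $M$ readings there. Let $\bar y_{j,k}$ be the mean of the first $k$.
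> 3. If $\bar y_{j,k}+2r_k<b-2JT\log n$ at some $k<M$, abandon the location and set $V_j=-\infty$.
> 4. Otherwise set $V_j=\bar y_{j,M}$ and $b=\max\{b,V_j\}$.
>
> **Result:** $\hat x\in\arg\min_{u\in B_1}|m(u)-\hat m|$. If the $n$ rounds run out first, return $0$.

With $M=1$, the algorithm never holds and is non-adaptive.

## 5 Theoretical results

We state the main theorem first and then the bounds from which it follows. Complete proofs are in the appendix.

**Theorem 2 (Minimax regret).** *Assume A and B, and let $n$ be large.*

*(a) If $\zeta=0$, then $R_n\asymp n^{-\alpha\gamma/(2\gamma+d)}$, with or without holding.*

*(b) Suppose the density of $\zeta$ is positive and Lipschitz on a compact interval, and zero elsewhere. Without holding, $R_n\asymp n^{-\alpha\gamma/(2\gamma+d+\alpha)}$.*

*(c) Suppose $\zeta$ is Gaussian with positive variance, and let $D:=\max\{d,2\alpha\}$. With holding,*
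$$c\,(n\log n)^{-\frac{\alpha\gamma}{2\gamma+D}}\le R_n\le C\Big(\frac{(\log n)^{3+d/\alpha}}n\Big)^{\frac{\alpha\gamma}{2\gamma+D}}.$$

*(d) For the same $\zeta$, the Gaussian input model and $\beta\ge2$, the regret without holding is $R_n=(\log n)^{-2\gamma+o(1)}$.*

### 5.1 Bounding the regret of EGA

The output noise enters the upper bound through
$$\Gamma_\zeta(T):=\mathbb Ee^{2\zeta/T}\big/(\mathbb Ee^{\zeta/T})^2.$$

**Theorem 3 (EGA without holding).** *Assume A. If $h>0$ is sufficiently small and $nh^{2\gamma+d}\ge\Gamma_\zeta(h^\alpha)$, then EGA with $N=n$, $M=1$ and $T=h^\alpha$ has $\mathbb E\Delta(\hat x)\le Ch^{\alpha\gamma}$ on $\mathcal F$.*

*Proof sketch.* The bias is $O(h^\gamma)$, and the effective sample size is of order $nh^d/\Gamma_\zeta(T)$. ∎

**Theorem 4 (EGA with holding).** *Assume A. Let $n':=n/(\log n)^{3+d/\alpha}$ and $h:=(n')^{-1/(2\gamma+D)}$. For any $s$-sub-Gaussian output noise and large $n$, EGA with $T=h^\alpha$, $N=\lceil h^{-2\gamma-d}\rceil$ and $M=\lceil T^{-2}\rceil$ has $\mathbb E\Delta(\hat x)\le Ch^{\alpha\gamma}$ on $\mathcal F$.*

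*Proof sketch.* A location with gap $\Delta$ uses about $\min\{T^{-2},\Delta^{-2}\}$ readings. Abandoned locations would have received negligible weight. ∎

### 5.2 Lower bounds

When $\zeta$ has a density $\varphi$, write $\varphi_t:=\varphi(\cdot-t)$ and
$$H(T):=\sup_{|t|\le T}\int(\sqrt{\varphi_t}-\sqrt\varphi)^2.$$

**Theorem 5 (Lower bounds).** *Assume B. There is $c>0$ such that, for $n\ge2$ and $0<h\le1$, each of the following implies $R_n\ge ch^{\alpha\gamma}$:*

*(i) $nh^{2\gamma+d}\le c$, with or without holding;*

*(ii) $nh^{2\gamma+d}H(h^\alpha)\le c$, without holding;*

*(iii) $nh^{2\gamma}H(h^\alpha)\log n\le c$ and $h^{2\gamma}\log n\le1$, with holding.*

*Proof sketch.* Start from a radial function and slide its level sets of radius below $h$ sideways by $O(h^\gamma)$. The peak moves, but every superlevel set keeps its volume. The distribution of $f(\tilde x)$ then changes only by a factor $e^{O(\ell h^\gamma)}$, and only when $\tilde x\in B_h$. ∎

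### 5.3 When logarithmic rates are unavoidable

**Theorem 6 (Gaussian noise without holding).** *In the setting of Theorem 2(d), for large $n$,*
$$\frac c{(\log n)^{2\gamma}}\le R_n\le\frac{C(\log\log n)^{3\gamma}}{(\log n)^{2\gamma}}.$$

*Proof sketch.* A ripple of frequency $2\log n$ is undetectable. Conversely, moments of $f(\tilde x)$ can be estimated up to order about $\log n/\log\log n$, and they determine Gibbs means at low temperature. ∎

The next result explains why the polynomial rates need both a different method and a condition such as (1).

**Proposition 7.** *Consider the Gaussian input model without holding, with $\beta\ge2$ and $n$ large.*

*(a) If $d\ge2$ and $\zeta=0$, every algorithm that estimates the single value $f(e_1/2)$ has worst-case expected absolute error at least $c(\log n)^{-\beta}$ on $\mathcal F$.*

*(b) If the readings are replaced by $\mathbb E[f(\tilde x_t)\mid x_t,z_t]+\zeta_t$, with non-degenerate Gaussian $\zeta_t$, the minimax regret on $\mathcal F$ is at least $c(\log n)^{-\gamma}$.*

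*(c) If condition (1) is dropped, the minimax regret is at least $c(\log n)^{-\beta/2}$, even when $\zeta=0$.*

*Proof sketch.* In each case, the input noise hides the sign of a fast oscillation. ∎

By (a), locating the peak is exponentially cheaper than estimating $f$ at one prescribed point. By (b), no polynomial rate on $\mathcal F$ follows from treating a reading only as an expectation plus sub-Gaussian noise, as mean-embedding analyses do.

## 6 Examples

This paper reports no experiments. This section verifies the assumptions for common noise models and kernels.

**Unknown noise with an unbiased sensor.** Let $\tilde x=x+\epsilon$, with $\epsilon$ independent of $x$, $\mathbb E|\epsilon|^2<\infty$ and $\mathbb P(|\epsilon|<1)>0$. Suppose $\mathbb E[z\mid\tilde x]=\tilde x$, with bounded conditional variance. Take $w=z$, and give $\pi$ a $C^\infty(\mathbb R^d)$ density that is positive in the interior of $B_2$. Then $q(u)=\mathbb E\pi(u-\epsilon)$ is smooth and positive on $B_1$, and $m(u)=u$. So A holds with neither distribution known.

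**Unknown noise with no sensor.** Suppose instead that $\mathbb E\epsilon=0$ and $|\epsilon|\le1$. Take $\pi$ uniform and $w=x$. On $B_1$, the density $q$ is constant, and conditioning on $\tilde x$ leaves the distribution of $\epsilon$ unchanged. So A holds with $m(u)=u$.

**Gaussian and Laplace noise.** In the Gaussian input model, take $\pi$ uniform and $w=x$. The Jacobian of $m$ is $\sigma^{-2}\operatorname{Cov}(x\mid\tilde x=u)$, which is uniformly positive definite on $B_1$. This gives A.

Given $(x,z)$, the location is $N(\bar u,\varsigma^2I)$, where $\varsigma>0$ is fixed. Given $x$, the vector $\bar u$ is Gaussian, possibly degenerate, with mean $x$. So B holds with $\ell=(1+|\bar u|)/\varsigma^2$. If both noises are Laplace, A follows from the first example and B holds with constant $\ell$.

**Kernels.** For a Matérn kernel with non-integer smoothness $\nu>2$, Theorem 2(a)–(c) holds with $\beta=\nu$ on any sufficiently large RKHS ball, subject to (1); see A.7. For Matérn-$5/2$ in the plane, the three exponents are $3/5$, $3/7$ and $3/7$.

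Functions in the squared-exponential RKHS lie in every $C^\beta$. In the examples above, subject to (1), they therefore admit regret $O(n^{-1+\delta})$ in cases (a)–(c), for every $\delta>0$ and every dimension.

## 7 Conclusion

We determined how accurately the true peak can be located when the query locations are never observed. Gaussian input noise alone permits polynomial rates. Adding Gaussian output noise makes the rate logarithmic, and repeating readings in place makes it polynomial again. Our algorithms assume known smoothness and output noise whose distribution does not depend on the location. Removing these assumptions, and treating several tied peaks, remain open.

## A Appendix

Write $f^*:=f(x^*)$ and $m^*:=m(x^*)$. Smoothness gives
$$\Delta(u)\le\min\{2L,\ C|u-x^*|^\alpha\}. \tag{4}$$

We use two standard tools. The first is Le Cam's two-point argument.

**Lemma 8.** *Let $P_0,P_1$ be the distributions of an algorithm's history and output under two objectives. Suppose the two non-negative losses sum to at least $\delta$ at every output. If $\mathrm{TV}(P_0,P_1)\le1/2$, then one of the expected losses is at least $\delta/4$.*

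*Proof.* Integrate the sum of the losses against $\min\{P_0,P_1\}$, which has mass at least $1/2$. ∎

By Pinsker's inequality, $\mathrm{KL}(P_0\|P_1)\le1/2$ suffices. For adaptive algorithms, both KL and TV are at most the sum of their expected one-step conditional values.

The second tool is a strong data-processing inequality (compare Ordentlich and Polyanskiy, 2022).

**Lemma 9.** *Let $\nu_0,\nu_1$ be probability measures on an interval of length $T$, with $|\log(d\nu_0/d\nu_1)|\le\lambda$. Then*
$$\mathrm{KL}(\nu_0\|\nu_1)\le(e^\lambda-1)^2,\qquad\mathrm{KL}(\nu_0*\varphi\,\|\,\nu_1*\varphi)\le4(e^\lambda-1)^2H(T).$$

*Proof.* We use $\mathrm{KL}\le\chi^2$, which gives the first claim directly. Let $k_i:=\int\varphi_t\,d\nu_i(t)$. Since $k_0-k_1=\int(\varphi_t-k_1)\,d(\nu_0-\nu_1)(t)$,
$$|k_0-k_1|\le(e^\lambda-1)\iint|\varphi_t-\varphi_{t'}|\,d\nu_1(t)\,d\nu_1(t').$$
By Cauchy–Schwarz, the square of the double integral is at most $4k_1\iint(\sqrt{\varphi_t}-\sqrt{\varphi_{t'}})^2d\nu_1d\nu_1$. Divide by $k_1$ and integrate. ∎

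### A.1 Proof of Lemma 1

Let $h:=T^{1/\alpha}$. Where $|\tilde x-x^*|>1/2$, the weight $e^{-\Delta/T}$ is at most $e^{-c/T}$. By A2, this region contributes less than any power of $h$ to each expectation.

The remaining region lies in $B_1$. There we substitute $u=x^*+hv$, and (1) and (4) give
$$\kappa|v|^\alpha\le\Delta(u)/T\le C|v|^\alpha.$$
With A1 and A2, this proves (2). Since $m$ is Lipschitz, it also gives $|\mu(T)-m^*|\le Ch$, which is (3) for $\beta\le2$.

Now let $\beta>2$, so that $T=h^2$. We may restrict to $|v|\le h^{-1/2}$, again with an error below any power of $h$. Taylor's theorem gives
$$\frac{\Delta(x^*+hv)}{h^2}=Q(v)+\mathcal E,\qquad\mathcal E=\sum_{1\le j<\beta-2}h^jP_{j+2}(v)+O(h^{\beta-2}|v|^\beta).$$
Here $P_j$ is homogeneous of degree $j$, and $Q$ is a quadratic form with $Q(v)\ge\kappa|v|^2$. With $\delta:=\min\{1,\beta-2\}$ and $h$ small,
$$|\mathcal E|\le C|v|^2(h|v|)^\delta\le Q(v)/2.$$

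Choose an integer $k$ with $k\delta\ge\beta-2$. Expand $e^{-\mathcal E}$ with remainder at most $|\mathcal E|^ke^{|\mathcal E|}$, and multiply by the Taylor expansion of $q$. This yields
$$q(u)e^{-\Delta(u)/T}=e^{-Q(v)}\sum_{0\le j<\beta-2}h^jA_j(v)+O\big(h^{\beta-2}(1+|v|)^Ce^{-Q(v)/2}\big).$$
The $A_j$ are polynomials with uniformly bounded coefficients, $A_0=q(x^*)$, and $A_j(-v)=(-1)^jA_j(v)$. Similarly,
$$\frac{m(u)-m^*}h=\sum_{0\le j<\beta-2}h^jm_{j+1}(v)+O(h^{\beta-2}|v|^\gamma),$$
with $m_j$ homogeneous of degree $j$.

Integrate over $v$, extending the polynomial terms to $\mathbb R^d$ at negligible cost. Odd polynomials integrate to zero against $e^{-Q}$. Up to errors $O(h^{\beta-2})$, we find that:

- $h^{-d}Z(T)$ is an even polynomial in $h$ with constant term at least $c$;
- $h^{-d-1}Z(T)(\mu(T)-m^*)$ is an odd polynomial in $h$.

Dividing gives
$$\mu(T)=m^*+\sum_{j=1}^{J-1}b_jT^j+O(T^{\gamma/2}),$$
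with $b_j$ independent of $T$ and the error uniform over $\mathcal F$. Finally, $\sum_{i=1}^J(-1)^{i-1}\binom Jii^j$ equals $1$ for $j=0$ and $0$ for $1\le j<J$. This proves (3). ∎

### A.2 Proof of Theorem 3

Consider any $N$ i.i.d. scores $V_j=f(\tilde x_j)+\xi_j$, with $\xi_j$ sub-Gaussian and independent of $(\tilde x_j,w_j)$. Fix $t=iT$ with $i\le J$. Convexity of the log-moment-generating function gives $\Gamma_\xi(t)\le\Gamma_\xi(T)$.

Let $W_j:=e^{(V_j-f^*)/t}/\mathbb Ee^{\xi/t}$. By independence and (2),
$$\mathbb EW_j=Z(t)\ge ch^d,\qquad\mathbb E[W_j(w_j-\mu(t))]=0,$$
$$\mathbb E[W_j^2(1+|w_j|^2)]\le C\,\Gamma_\xi(T)h^d.$$
Also $|\mu(t)|\le C$.

By Chebyshev's inequality, $\sum_jW_j<NZ(t)/2$ has probability at most $C\Gamma_\xi(T)/(Nh^d)$. Outside this event,
$$|\hat\mu(t)-\mu(t)|\le\frac2{NZ(t)}\Big|\sum_jW_j(w_j-\mu(t))\Big|,$$
and the right side has mean square at most $C\Gamma_\xi(T)/(Nh^d)$. Together with (3),
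$$\mathbb E\min\{|\hat m-m^*|,1\}^2\le C\Big(h^{2\gamma}+\frac{\Gamma_\xi(T)}{Nh^d}\Big). \tag{5}$$

The choice of $\hat x$ gives $|m(\hat x)-m^*|\le2|\hat m-m^*|$. Hence $|\hat x-x^*|\le C\min\{|\hat m-m^*|,1\}$ by A3. With $\xi=\zeta$ and $N=n$, we obtain $\mathbb E|\hat x-x^*|^2\le Ch^{2\gamma}$. The claim follows from (4) and Jensen's inequality, as $\alpha\le2$. ∎

### A.3 Proof of Theorem 4

Generate in advance all $M$ readings at all $N$ locations, and first ignore the budget. For large $n$, both $M$ and $N$ are at most $n$. Let $\Delta_j:=\Delta(\tilde x_j)$, $G(t):=\mathbb P(\Delta_1\le t)$ and $\lambda:=2JT\log n$. By (1), (4) and A1,
$$\min\{1,ct^{d/\alpha}\}\le G(t)\le Ct^{d/\alpha}\quad\text{for all }t>0.$$

Put $t_j:=C_1(\log n/j)^{\alpha/d}$, with $C_1\ge L$ a large constant. Let $E$ be the event that:

- $|\bar y_{j,k}-f(\tilde x_j)|\le r_k$ for all $j\le N$ and $k\le M$;
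- $\min_{i<j}\Delta_i\le t_j$ for all $2\le j\le N$.

Each condition of the first kind fails with probability at most $2n^{-3}$. Each of the second kind fails with probability $(1-G(t_j))^{j-1}\le n^{-2}$. So $\mathbb P(E^c)\le3/n$.

**Accuracy.** Without abandonment, the scores would be $\bar y_{j,M}$. Their noise satisfies $\Gamma_\xi(T)\le e^{2s^2/(MT^2)}\le e^{2s^2}$, so the right side of (5) is at most $Ch^{2\gamma}$.

On $E$, a location abandoned after $k$ readings has
$$\bar y_{j,M}\le\bar y_{j,k}+2r_k<b-\lambda.$$
At each temperature $iT$, its weight would have been at most $n^{-2}$ times that of a retained location. Abandonment therefore changes each $\hat\mu(iT)$ by at most $2\max_j|w_j|/n$. This quantity has mean square at most $C/n$.

**Cost.** On $E$, a location at least as good as all earlier ones is never abandoned, because $b\le f(\tilde x_j)+r_M\le\bar y_{j,k}+2r_k$. Thus $b\ge f^*-t_j-r_M$ when location $j\ge2$ is visited.

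If $\Delta_j>2(t_j+\lambda)$, the abandonment test then succeeds as soon as $4r_k\le\Delta_j/2$. So the number of readings at location $j$ is at most
$$X_j:=M\,\mathbf 1\{\Delta_j\le2(t_j+\lambda)\}+\min\{M,\ C\Delta_j^{-2}\log n\}.$$
This also holds for $j=1$, where the indicator equals one. The $X_j$ are independent and at most $2M$. Moreover,
$$\mathbb E\min\{T^{-2},\Delta_1^{-2}\}=\int_T^\infty2t^{-3}G(t)\,dt\le Ch^{d-D}\log n.$$
Since $M$, $MNh^d$ and $Nh^{d-D}$ are all $O(n')$,
$$\mathbb E\sum_jX_j\le CM\big((\log n)^2+Nh^d(\log n)^{d/\alpha}\big)+CNh^{d-D}(\log n)^2\le\frac{Cn}{\log n}.$$

For large $n$, the mean is at most $n/2$ and the variance is at most $Mn$. By Chebyshev's inequality, $\sum_jX_j>n$ has probability at most $4M/n\le Ch^{2\gamma}$.

As $1/n\le h^{2\gamma}$, all contributions together give $\mathbb E|\hat x-x^*|^2\le Ch^{2\gamma}$. We conclude as in A.2. ∎

### A.4 Proof of Theorem 5

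**Construction.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1/4]$, $\chi=0$ on $[3/4,\infty)$ and $|\chi'|\le4$. Define
$$a(\rho):=\tfrac18h^\gamma\chi(\rho/h)e_1,\qquad\text{so that}\qquad|a|\le\tfrac18h^\gamma,\quad|a'|\le\tfrac12h^{\gamma-1}\le\tfrac12.$$
Let $\rho_0(u):=|u|$. Let $\rho_1(u)$ be the solution of $\rho=|u-a(\rho)|$, which exists and is unique by the contraction principle. Set
$$f_i:=e^{-\rho_i^\alpha},\qquad i=0,1.$$
The maximisers are $0$ and $a(0)=h^\gamma e_1/8$. The functions agree outside $B_h$, and $\{\rho_i\le h\}=B_h$ for both $i$.

**Membership in $\mathcal F$.** We have $|u-a(0)|\le\frac32\rho_1(u)$ and $1-e^{-t}\ge(1-e^{-1})\min\{t,1\}$. Since $\frac49(1-e^{-1})>\frac14$, both functions satisfy (1).

For smoothness, let $\eta:=h^{\gamma-1}/8$ and write $\rho_1(hv)=hS_\eta(v)$. The function $S_\eta$ solves $S=|v-\eta\chi(S)e_1|$. By the implicit function theorem, it is jointly smooth in $(\eta,v)$ wherever it is positive. It equals $|v-\eta e_1|$ when this is at most $1/4$. Since $\alpha+\gamma-1=\beta$,
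$$f_1(u)=f_0(u)\exp\big(-h^\beta\psi(u/h)\big),\qquad\psi(v):=\frac{S_\eta(v)^\alpha-|v|^\alpha}{8\eta}, \tag{6}$$
and $\psi$ is supported in $B_1$.

If $\beta<2$, then $\eta=1/8$ and $\psi$ is a fixed $C^\beta$ function. If $\beta\ge2$, then $S_\eta^2$ is jointly smooth everywhere and $S_0^2=|v|^2$. Every derivative of $\psi$ is then bounded uniformly in $\eta\le1/8$.

In both cases, $h^\beta\psi(\cdot/h)$ has uniformly bounded $C^\beta$ norm. As $C^\beta$ is a Banach algebra containing $f_0$, (6) gives $\|f_i\|_{C^\beta}\le L_0$.

**Likelihood ratio.** Condition on $(x,z)$, and let $g_i$ be the density of $\rho_i(\tilde x)$ on $(0,h]$. For $\theta$ on the unit sphere, the coordinates $u=a(\rho)+\rho\theta$ have Jacobian $\rho^{d-1}(1+a'(\rho)\cdot\theta)$. When $d=1$, the sphere is $\{\pm1\}$ with counting measure. Hence
$$g_0(\rho)=\rho^{d-1}\!\int p(\rho\theta)\,d\theta,\qquad g_1(\rho)=\rho^{d-1}\!\int p(a(\rho)+\rho\theta)\,(1+a'(\rho)\cdot\theta)\,d\theta.$$

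Replacing $p(a+\rho\theta)$ by $p(\rho\theta)$ changes $\log g_1$ by at most $\ell|a|$. Pairing $\theta$ with $-\theta$ gives
$$\Big|\int\theta\,p(\rho\theta)\,d\theta\Big|\le\frac12\int|p(\rho\theta)-p(-\rho\theta)|\,d\theta\le\tanh(\ell\rho)\int p(\rho\theta)\,d\theta.$$
Using $|\log(1+t)|\le2|t|$ for $|t|\le1/2$, we obtain
$$|\log(g_1/g_0)|\le\ell|a|+2\ell\rho|a'|\le2\ell h^\gamma. \tag{7}$$

**Information.** After each move, also reveal $I:=\mathbf 1\{\tilde x\in B_h\}$ to the algorithm. Given $x$, the pair $(z,I)$ has the same distribution under both objectives. If $I=0$, so do all readings at that location. Assumption B gives $\sup_{B_1}p\le e^{2\ell}/\operatorname{vol}(B_1)$, and therefore
$$\mathbb P(I=1\mid x,z)\le e^{2\ell}h^d.$$

Let $\nu_i$ be the distribution of $f_i(\tilde x)$ given $(x,z)$ and $I=1$. Both are supported on $[1-h^\alpha,1]$. Since $g_0$ and $g_1$ have equal mass on $(0,h]$, (7) bounds the log-ratio of $\nu_0$ and $\nu_1$ by $2\ell h^\gamma$.

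*(i)* Reveal $f(\tilde x)$ as well, after which the readings carry no further information. By Lemma 9, each move contributes KL divergence at most
$$h^d\,\mathbb E\big[e^{2\ell}(e^{2\ell h^\gamma}-1)^2\big]\le4h^{2\gamma+d}\,\mathbb E[\ell^2e^{6\ell}]\le Ch^{2\gamma+d}.$$

*(ii)* With one reading per move, the second part of Lemma 9 multiplies this bound by $4H(h^\alpha)$.

*(iii)* Earlier readings at the same location multiply $\nu_0$ and $\nu_1$ by the same likelihood. After normalisation, the two posteriors have log-ratio at most $4\ell h^\gamma$. Let $\ell_*$ be the largest $\ell$ encountered. Applying Lemma 9 to each reading bounds the total divergence by
$$4nH(h^\alpha)\,\mathbb E(e^{4\ell_*h^\gamma}-1)^2\le64\,nh^{2\gamma}H(h^\alpha)\,\mathbb E[\ell_*^2e^{8\ell_*h^\gamma}].$$
By B and a union bound, $\mathbb P(\ell_*>\sqrt{K\log2n}+t)\le e^{-t^2/K}$. Since $h^{2\gamma}\log n\le1$, the last expectation is at most $C\log n$.

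In each case, the total divergence is at most $1/2$ when $c$ is small. The maximisers are $h^\gamma/8$ apart, so by (1) the two regrets sum to at least $\kappa(h^\gamma/16)^\alpha$ at every point. Lemma 8 completes the proof. ∎

### A.5 Proof of Theorem 6

**Lower bound.** For $\omega\ge1$, let
$$f_\pm(u):=\exp(-|u|^2\pm\omega^{-\beta}\sin\omega u_1). \tag{8}$$
Their $C^\beta$ norms are bounded uniformly in $\omega$. The Hessian of $-\log f_\pm$ is at least the identity, and $\max f_\pm\ge1$. Hence $\Delta(u)\ge1-e^{-|u-x^*|^2/2}$, which gives (1).

The maximisers are $\pm te_1$, where $t>0$ solves $2t=\omega^{-\gamma}\cos\omega t$. Thus $\omega t\le1/2$ and $\omega^{-\gamma}/4\le t\le1/2$. So $f_\pm\in\mathcal F$, and their regrets sum to at least $c\,\omega^{-2\gamma}$.

Given $(x,z)$, let $p$ be the $N(\bar u,\varsigma^2I)$ density of $\tilde x$. Let $\varphi$ be the $N(0,s^2)$ density of $\zeta$. Expand in a Fourier series:
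$$\Psi(u,\vartheta,y):=p(u)\,\varphi\big(y-e^{-\sum_ju_j^2+\omega^{-\beta}\sin\vartheta}\big)=\sum_{k\in\mathbb Z}\Psi_k(u,y)e^{\mathrm ik\vartheta}.$$
Under $f_\pm$, the reading has density $\sum_k(\pm1)^k\int\Psi_k(u,y)e^{\mathrm ik\omega u_1}du$. The term $k=0$ is common to both.

The function $\Psi$ is entire in $u_1$ and has Gaussian decay in horizontal strips. For $|\operatorname{Im}u_1|\le1$, the exponential inside $\varphi$ has modulus at most $e^2$. Therefore
$$\iint|\Psi(u\pm\mathrm ie_1,\vartheta,y)|\,du\,dy\le\exp\Big(\frac1{2\varsigma^2}+\frac{e^4}{2s^2}\Big).$$
Shifting the contour to $\operatorname{Im}u_1=\operatorname{sign}k$ bounds the $L^1(dy)$ norm of the $k$th term by $Ce^{-|k|\omega}$.

Each round thus contributes at most $Ce^{-\omega}$ in total variation, uniformly in $(x,z)$. Take $\omega=2\log n$ and apply Lemma 8.

**Upper bound.** We combine unbiased polynomial estimates with polynomial approximation, as in Lepski et al. (1999). We use Theorem 4.1 of Sachdeva and Vishnoi (2014): for $b>0$ and $0<\delta<1$, some polynomial of degree $O\big(\sqrt{\max\{b,\log(1/\delta)\}\log(1/\delta)}\big)$ is within $\delta$ of $e^{-t}$ on $[0,b]$.

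Draw all targets from $\pi$. Let $k_0:=\lfloor\log n/(4\log\log n)\rfloor$, and define
$$\theta_k(f):=\mathbb E[(1,w)\,f(\tilde x)^k]\in\mathbb R^{d+1},\qquad0\le k\le k_0.$$
Let $Y$ be standard normal. The Hermite polynomial $p_k(y):=\mathbb E(y+\mathrm isY)^k$ satisfies $\mathbb Ep_k(v+\zeta)=v^k$. For $|v|\le L$ and large $n$,
$$\mathbb Ep_k(v+\zeta)^2\le\mathbb E|v+\zeta+\mathrm isY|^{2k}\le(Ck_0)^{k_0}\le n^{1/4}.$$
So, with probability at least $1-Ck_0n^{-1/4}$, the sample means of $(1,w_t)p_k(y_t)$ are all within $n^{-1/4}$ of $\theta_k(f)$.

Fix a countable subset of $\mathcal F$ whose moment vectors are dense among those of $\mathcal F$. Select its first member $g$ whose moments are within $2n^{-1/4}$ of the sample means, and output the maximiser $x_g^*$. Output $0$ if there is none. On the event above, $g$ exists and $|\theta_k(f)-\theta_k(g)|\le3n^{-1/4}$.

The rest of the argument is symmetric in $f$ and $g$, so suppose $v:=\max f\ge\max g$. Let $h:=C_2\sqrt{\log k_0}/k_0$, with $C_2$ large, and let $t=ih^2$ with $i\le J$. The cited theorem gives a polynomial of degree at most $k_0$ that is within $h^{d+\gamma}$ of $e^{(y-v)/t}$ on $[v-2L,v]$. This interval contains the ranges of $f$ and $g$.

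The polynomial is bounded by $2$ on the interval. Bernstein's growth inequality and Cauchy's estimates therefore bound its coefficients by $C^{k_0}=n^{o(1)}$. It follows that
$$\Big|\mathbb E\big[(1,w)\big(e^{(f(\tilde x)-v)/t}-e^{(g(\tilde x)-v)/t}\big)\big]\Big|\le Ch^{d+\gamma}+n^{-1/4+o(1)}\le Ch^{d+\gamma}.$$

By (2), $\mathbb Ee^{(f(\tilde x)-v)/t}\ge ch^d$, and both Gibbs means are bounded. Thus $|\mu_f(t)-\mu_g(t)|\le Ch^\gamma$. Applying (3) to both functions, and then A3, gives $|x_f^*-x_g^*|\le Ch^\gamma$. Since $h\asymp(\log\log n)^{3/2}/\log n$, (4) proves the bound. ∎

### A.6 Proof of Proposition 7

**(a)** Let $\vartheta$ be the polar angle in the $(u_1,u_2)$-plane. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that does not depend on $\vartheta$, is supported in $B_1\cap\{u_1^2+u_2^2\ge1/16\}$, and has $\chi(e_1/2)=1$. For a large integer $k$, let
$$f_\pm(u):=\exp(-|u|^2\pm k^{-\beta}\chi(u)\cos k\vartheta).$$
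These functions have uniformly bounded $C^\beta$ norms, with $f_\pm(0)=1$ and $f_\pm(u)\le e^{-|u|^2/2}$. So they lie in $\mathcal F$. They agree outside $B_1$ and differ by at least $ck^{-\beta}$ at $e_1/2$.

Condition on $(x,z)$ and on the circle in $B_1$, parametrised by $\vartheta$, on which $\tilde x$ lies. The angle has density proportional to $e^{\lambda\cos(\vartheta-\vartheta_0)}$, with $0\le\lambda\le\ell$. A contour shift by $\pm\mathrm i$ gives $|\mathbb Ee^{\mathrm ij\vartheta}|\le e^{\ell-|j|}$. Hence $k\vartheta\bmod2\pi$ is within $Ce^{\ell-k}$ of uniform in total variation.

If it were uniform, $f_+(\tilde x)$ and $f_-(\tilde x)$ would have the same distribution. The histories are therefore within $Cne^{-k}$ in total variation. Take $k=\lceil2\log n\rceil$ and apply Lemma 8.

**(b)** Use the pair (8). Its difference is $e^{-|u|^2}\sum_{k\ne0}c_ke^{\mathrm ik\omega u_1}$, with bounded coefficients $c_k$. The function $p(u)e^{-|u|^2}$ is a Gaussian density of fixed variance times a factor at most one. So the conditional means differ by at most $Ce^{-c\omega^2}$. Take $\omega=C\sqrt{\log n}$ with $C$ large, and apply Lemma 8.

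**(c)** Take $f_\pm(u):=\pm\omega^{-\beta}\sin\omega u_1$, whose regrets sum to $2\omega^{-\beta}$ everywhere. Given $(x,z)$, the $j$th Fourier coefficient of $\omega\tilde x_1\bmod2\pi$ has modulus $e^{-j^2\omega^2\varsigma^2/2}$. This variable is thus within $Ce^{-c\omega^2}$ of uniform, and the two readings are equally close to each other in distribution. Conclude as in (b). ∎

### A.7 Proof of Theorem 2

**(a)** Here $\Gamma_\zeta=1$. Apply Theorems 3 and 5(i) with $h\asymp n^{-1/(2\gamma+d)}$.

**(b)** Let $\bar\zeta$ be the upper endpoint of the noise. For $T\le1$, we have $\mathbb Ee^{(\zeta-\bar\zeta)/T}\asymp T$, so $\Gamma_\zeta(T)\le C/T$. Also
$$H(T)\le\sup_{|t|\le T}\int|\varphi_t-\varphi|\le CT.$$
Apply Theorems 3 and 5(ii) with $h\asymp n^{-1/(2\gamma+d+\alpha)}$.

**(c)** The upper bound is Theorem 4. If $d\ge2\alpha$, the lower bound follows from Theorem 5(i). Otherwise, use $H(T)\le CT^2$ in Theorem 5(iii), with $h\asymp(n\log n)^{-1/(2\gamma+2\alpha)}$.

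**(d)** This is Theorem 6. ∎

**Matérn balls.** The Matérn-$\nu$ RKHS is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm. For non-integer $\nu$ it embeds in $C^\nu$, so the upper bounds apply. For $\nu>2$, the function $f_0=e^{-|u|^2}$ belongs to this space, and scaling shows that $h^\nu\psi(\cdot/h)$ has uniformly bounded norm. The space is a Banach algebra, so (6) bounds the norm of $f_1$ uniformly in $h$. The lower bounds in (a)–(c) therefore apply as well.

## References

- Bach, F. (2021). On the effectiveness of Richardson extrapolation in data science. *SIAM J. Math. Data Sci.* 3.
- Carroll, R. J. and Li, K.-C. (1992). Measurement error regression with unknown link: dimension reduction and data visualization. *JASA* 87.
- Chen, H., Huang, M.-N. L. and Huang, W.-J. (1996). Estimation of the location of the maximum of a regression function using extreme order statistics. *J. Multivariate Anal.* 57.
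- Delaigle, A., Hall, P. and Qiu, P. (2006). Nonparametric methods for solving the Berkson errors-in-variables problem. *JRSS B* 68.
- Dragomir, R.-A., Portier, F. and Priser, V. (2026). Importance sampling optimization with Laplace principle. arXiv:2604.02882.
- Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* 21.
- Fröhlich, L. P., Klenske, E. D., Vinogradska, J., Daniel, C. and Zeilinger, M. N. (2020). Noisy-input entropy search for efficient robust Bayesian optimization. *AISTATS*.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Maron, O. and Moore, A. (1993). Hoeffding races: accelerating model selection search for classification and function approximation. *NIPS*.
- Meunier, L., Legheraba, I., Chevaleyre, Y. and Teytaud, O. (2021). Asymptotic convergence rates for averaging strategies. *FOGA*.
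- Nogueira, J., Martinez-Cantin, R., Bernardino, A. and Jamone, L. (2016). Unscented Bayesian optimization for safe robot grasping. *IROS*.
- Oliveira, R., Ott, L. and Ramos, F. (2019). Bayesian optimisation under uncertain inputs. *AISTATS*.
- Ordentlich, O. and Polyanskiy, Y. (2022). Strong data processing constant is achieved by binary inputs. *IEEE Trans. Inf. Theory* 68.
- Pincus, M. (1968). A closed form solution of certain programming problems. *Oper. Res.* 16.
- Polyak, B. T. and Tsybakov, A. B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.* 26.
- Ramdas, A., Póczos, B., Singh, A. and Wasserman, L. (2014). An analysis of active learning with uniform feature noise. *AISTATS*.
- Sachdeva, S. and Vishnoi, N. K. (2014). Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.* 9.
- Zhang, M. et al. (2024). Indirect query Bayesian optimization with integrated feedback. arXiv:2412.13559.
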